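# A Short Proof of the Distortion Bound for Hashed K-means

Claude

*Autonomous unpublished manuscript*

## Abstract

Senuma (2011) bounded the probability that feature hashing changes the K-means objective of a given clustering by $\epsilon$ or more. The published proof adds up covariances over all pairs of examples, and it obtains each covariance from a fourth-moment expansion for which it refers to another paper. We give a self-contained proof with no covariances and no such expansion. The error is a sum with random signs whose coefficients are again sums with random signs. Its mean square is therefore found by using one fact at each of the two levels: the average of $(a+b)^2$ and $(a-b)^2$ is $a^2+b^2$. The hypotheses and the constant are unchanged.

## 1 Introduction

The centroids of K-means are dense even when its inputs are sparse, which makes them expensive to store for text data. Senuma (2011) proposed to shorten them by feature hashing (Weinberger et al., 2009). The main result of that paper, its Theorem 4.5, says that hashing into $m$ dimensions changes the objective by $\epsilon$ or more with probability at most $\Psi/(\epsilon^2m)$, where $\Psi$ is an explicit function of the clustered data.

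That proof is organized by examples. All examples share the same hash functions, so their errors are correlated, and the covariance of every two errors has to be computed. This computation, Lemma 4.3 there, is the substance of the proof. It is left to the technique of Weinberger et al. (2009, Appendix A), which expands a sum over four feature indices and sorts the terms according to which indices coincide.

In this paper, we organize the proof by features. Each feature brings a fresh random sign, so the features can be removed one at a time. The argument needs only a three-sentence lemma and Markov's inequality.

## 2 Preliminaries

### 2.1 Notation

Features are numbered $1,\dots,n$, and $\|\cdot\|$ is the Euclidean norm. Every random variable below takes finitely many values, so all expectations exist.

### 2.2 K-means

Let $N$ input vectors in $\mathbb{R}^n$ be partitioned into nonempty clusters $\omega_1,\dots,\omega_K$, and let $\boldsymbol{\mu}_k$ be the mean of $\omega_k$. The *residual* of an input $\boldsymbol{x}\in\omega_k$ is $\boldsymbol{r}=\boldsymbol{x}-\boldsymbol{\mu}_k$. Sums over $\boldsymbol{r}$ or $\boldsymbol{s}$ run over all $N$ residuals, with multiplicity. The objective of K-means is the residual sum of squares,

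$$RSS=\sum_{\boldsymbol{r}}\|\boldsymbol{r}\|^2 .$$

### 2.3 Hashing tricks

Charikar et al. (2002) used the following map for data streams, where it is called CountSketch. Weinberger et al. (2009) applied it to learning under the name of feature hashing.

**Definition 2.1.** For $h:\{1,\dots,n\}\to\{1,\dots,m\}$ and $\xi:\{1,\dots,n\}\to\{\pm1\}$, the *hashed feature map* is the linear map $\phi:\mathbb{R}^n\to\mathbb{R}^m$ with coordinates

$$\phi_\ell(\boldsymbol{x})=\sum_{i:\,h(i)=\ell}\xi(i)\,x_i .$$

We put $c_{ij}=1$ if $h(i)=h(j)$, and $c_{ij}=0$ otherwise.

As usual, the signs $\xi(i)$ are uniform, mutually independent, and independent of $h$. About $h$ we assume only that $\mathbb{E}[c_{ij}]=1/m$ for $i\ne j$.

### 2.4 Quadratic forms in random signs

We use none of the following results, but they are the closest earlier work that we know.

Kane and Nelson (2014), among others, treat the error in the squared length of one hashed vector as a quadratic form in the signs with zero diagonal. We start from the same expansion.

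Hutchinson (1990) gave the variance of such a form in his work on trace estimation. Its usual short proof takes the products $\xi(i)\xi(j)$ as summands and checks that any two of them are uncorrelated. Frommer et al. (2023, Section 3.2) give the variance when the indices are partitioned into classes. If their formula is applied to the matrix $\sum_{\boldsymbol{r}}\boldsymbol{r}\boldsymbol{r}^{\top}$ with the hash buckets as classes, and then averaged over $h$, it also yields the mean square computed below.

Jakubowski and Mémin (1993) prove limit theorems from the fact that the partial sums of such a form are a martingale; see also de Jong (1987). Our grouping of terms is this classical one, and Lemma 4.2 is the orthogonality of martingale increments in its most elementary case. What we contribute is the observation that this lemma, used twice, replaces all the moment calculations behind Senuma's theorem.

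## 3 Method

Hashed K-means (Senuma, 2011) clusters the vectors $\phi(\boldsymbol{x})$ in place of the inputs $\boldsymbol{x}$. To compare the two objectives, we add up the errors of all examples before taking any expectation, which leaves one weight for each pair of features. We then charge each pair to the later of its two features.

## 4 Analysis

As in the original proof, the clusters are arbitrary but do not depend on $\phi$. Section 5 shows that the theorem is false otherwise. We first recall the quantities in Senuma's statement.

**Definition 4.1.** Let $\boldsymbol{\mu}^\phi_k$ be the mean of $\phi(\boldsymbol{x})$ over $\boldsymbol{x}\in\omega_k$. Put

$$D=\sum_{k=1}^K\sum_{\boldsymbol{x}\in\omega_k}\|\phi(\boldsymbol{x})-\boldsymbol{\mu}_k^\phi\|^2-RSS,\qquad DRSS=|D|,$$

and

$$\Psi=\sum_{\boldsymbol{r}}\sum_{\boldsymbol{s}}\psi(\boldsymbol{r},\boldsymbol{s}),\qquad \psi(\boldsymbol{r},\boldsymbol{s})=2\sum_{i\ne j}r_ir_js_is_j .$$

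Our only lemma says that squares add when each term carries a fresh sign.

**Lemma 4.2.** *Let $0\le t\le n$, and let $b_1,\dots,b_t$ be real random variables such that each $b_j$ is determined by $h$ and $\xi(1),\dots,\xi(j-1)$. Then*

$$\mathbb{E}\Big[\Big(\sum_{j\le t}\xi(j)\,b_j\Big)^2\Big]=\sum_{j\le t}\mathbb{E}[b_j^2].$$

*Proof.* For $t\ge1$, write the sum as $a+\xi(t)b_t$. The sign $\xi(t)$ is independent of $(a,b_t)$, and averaging $(a+\xi(t)b_t)^2$ over its two values gives $a^2+b_t^2$. Now apply induction to $a$, the empty sum being trivial. □

This is enough to prove the theorem.

**Theorem 4.3** (Senuma, 2011, Theorem 4.5). *For every $\epsilon>0$,*

$$P(DRSS\ge\epsilon)\le\frac{\Psi}{\epsilon^2m}.$$

*In particular, if $0<\gamma\le1$ and $m\ge\gamma^{-1}\Psi\epsilon^{-2}$, then with probability at least $1-\gamma$ hashing changes RSS by less than $\epsilon$.*

*Proof.* Put $w_{ij}=2\sum_{\boldsymbol{r}}r_ir_j$. Since $\psi(\boldsymbol{r},\boldsymbol{s})=\sum_{i<j}(2r_ir_j)(2s_is_j)$, we have $\Psi=\sum_{i<j}w_{ij}^2$.

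As $\phi$ is linear, the residuals in the hashed space are the vectors $\phi(\boldsymbol{r})$. Squaring their coordinates gives $\|\phi(\boldsymbol{r})\|^2-\|\boldsymbol{r}\|^2=2\sum_{i<j}\xi(i)\xi(j)c_{ij}r_ir_j$, and summing over $\boldsymbol{r}$ gives

$$D=\sum_{j}\xi(j)\Big(\sum_{i:\,i<j}\xi(i)\,c_{ij}w_{ij}\Big). \tag{1}$$

The $j$-th bracket involves only $h$ and the signs before $\xi(j)$, and $c_{ij}w_{ij}$ involves only $h$. So Lemma 4.2 applies first to the outer sum and then to each inner sum:

$$\mathbb{E}[D^2]=\sum_j\mathbb{E}\Big[\Big(\sum_{i:\,i<j}\xi(i)\,c_{ij}w_{ij}\Big)^2\Big]=\sum_{i<j}\mathbb{E}[c_{ij}^2]\,w_{ij}^2=\frac{\Psi}{m}.$$

Markov's inequality gives $P(D^2\ge\epsilon^2)\le\Psi/(\epsilon^2m)$, which is at most $\gamma$ under the stated condition on $m$. □

Compared with the published proof, this one does without the unbiasedness of the hash kernel, the formula for $\mathbb{E}[\xi(i)\xi(j)\xi(k)\xi(l)]$, the covariance lemma, and the summation of $N^2$ covariances. Compared with a proof assembled from Hutchinson's formula as in Section 2.4, the saving is smaller. It is that two pairs of features are never compared with each other, so no product of four signs has to be examined.

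No generality is lost by taking the signs fully independent. For fixed $h$, equation (1) makes $D^2$ a polynomial of degree at most four in the signs. Hence $\mathbb{E}[D^2]$ has the same value, and the theorem still holds, when the signs are only 4-wise independent.

## 5 Examples

Two examples show that the statement above is the right one. Neither is needed for the proof.

First, the bound can be attained. Take one cluster consisting of $(1,1)$ and $(-1,-1)$. Then $w_{12}=4$, $\Psi=16$ and $DRSS=4c_{12}$. At $\epsilon=4$, both sides of the inequality equal $1/m$.

Second, the clusters cannot be chosen after hashing. Let $m\ge2$, let the inputs be the standard basis vectors $\boldsymbol{e}_1,\dots,\boldsymbol{e}_{2m+1}$, and let $K=2m$. Only $2m$ images are possible, so $\phi(\boldsymbol{e}_i)=\phi(\boldsymbol{e}_j)$ for some $i<j$. Put these two inputs in one cluster and every other input in a cluster of its own. In the hashed space this clustering has objective $0$ and is therefore optimal. In the original space its nonzero residuals are $\pm(\boldsymbol{e}_i-\boldsymbol{e}_j)/2$, so $RSS=1$ and $\Psi=1$. Thus $DRSS=1$ with certainty, whereas the bound at $\epsilon=1$ would be $1/m$.

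## 6 Future Work

The usual way to cover the clusters that an algorithm outputs is to control all clusterings at once. Multiplicative guarantees of this kind are known for random projections (Cohen et al., 2015; Makarychev et al., 2019). It would be interesting to see whether removing one feature at a time shortens any of those arguments.

## 7 Conclusion

We proved Senuma's distortion bound from the definitions, with its original constant. Once the error is grouped by features, its mean square $\Psi/m$ follows from two applications of one elementary lemma, and Markov's inequality finishes the proof.
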